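# IS A SMALL MODEL A LARGE MODEL STOPPED AT A RANDOM TIME?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After a small model has trained for time $t$, how far along is it in the training of a large model? In the random subspace model, *scale-time equivalence* gives the answer $pt$, where $p$ is the number of trainable directions, but only early in training. We show that for the squared loss, the answer that persists is a *random* time. Let each eigenmode of the kernel, with eigenvalue $\sigma$, interrupt training at rate $\sigma$ and erase an exponential amount of progress with mean $1/\sigma$. Let $\tau$ be the record high of $pt$ minus the erased progress. We prove that the mean trained model equals the large model's trajectory averaged over $\tau$, up to relative error $O(1/v)$, where $v$ is an explicit count of spare parameters. The constants are absolute, and the kernel and labels are arbitrary. The same clock relates any two finite scales and shows that, at equal $pt$, the larger model is ahead. Its variance determines, with matching upper and lower bounds, when a deterministic exchange of scale for time exists. The exchange rate is then $p$ minus the number of modes already learned. Finally, we extend the description to non-convex perturbations of the loss and separate two mechanisms of double descent.

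## 1 INTRODUCTION

Model size and training time can substitute for each other. Anonymous (2026) makes this precise in the *random subspace model*: a model confined to $p$ Gaussian directions in the parameter space of a large model is, at time $t$, close to the large model at time $pt$. The error bound has order $p^{-1/2}(e^{cpt}-1)$, so it is silent once $pt$ exceeds a multiple of $\log p$. The equivalence itself can also fail, since a small model can run out of capacity. We ask what is left of it: *once a small model no longer matches any single moment of the large model's training, does it match a random moment?*

**The clock.** For the squared loss it does (Theorem 3.1). The random moment is the running maximum of a process that climbs at speed $p$ and suffers random setbacks. The setbacks depend on neither $p$ nor the labels, so scale enters only as a speed. Before the first setback the clock reads $pt$. In the long run it stalls if $p$ is below the interpolation threshold and advances linearly if $p$ is above it.

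**The exchange rate.** The relative variance of the clock measures the failure of ordinary scale-time equivalence (Theorem 4.1). Scale trades for time when the modes now being learned are few compared with the parameters not yet used up. The matching time is then $(p-d)t$, where $d$ counts the modes already learned.

**Non-convex losses and double descent.** If a non-convex term is added to the loss, the clock becomes the memory kernel of the limiting dynamics (Theorem 4.2). The clock also extends the double-descent formula conjectured by Anonymous (2026) and identifies a term that it omits (Section 5). Table 1 lists the claims.

Table 1: **What is and is not established.** Statements about trained models assume that $v$ exceeds an absolute constant.

| Claim | Status | Where |
|---|---|---|
| Squared loss: the mean small model is the large model stopped at an explicit random time, up to relative error $O(1/v)$. | Proved | Thm. 3.1 |
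| It is also any model of scale $p'>p$ stopped at a random time no later than $pt/p'$. | Proved | Cor. 3.2 |
| The clock's variance bounds the error of the best deterministic exchange from both sides. | Proved | Thm. 4.1 |
| With an added non-convex term, the model follows a flow with memory. | Proved | Thm. 4.2 |
| Random stopping describes every convex loss. | False | App. B |
| The results hold for real networks or discrete-time optimizers. | *Not claimed* | |

## 2 RELATED WORK

**Scaling laws.** The model and the $pt$ law are those of Anonymous (2026); see also Boopathy & Fiete (2024). For the squared loss, training curves have been expressed through contour integrals and response functions (Bodin & Macris, 2021; Bordelon et al., 2024; Paquette et al., 2024; Atanasov et al., 2025) and expanded in the width for power-law spectra (Wen et al., 2026). We show that the mean trajectory is an average, with *positive* weights, of the large model's own trajectory. Positivity gives orderings between scales and bounds for every convex test metric.

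**Deterministic equivalents.** Random features act as an increased ridge penalty (Jacot et al., 2020; Dereziński et al., 2020; LeJeune et al., 2022), and different pairs of subsample size and penalty can be equivalent (Patil & Du, 2023). Ridge regression is in turn an exponentially weighted average of an optimization path (Neu & Rosasco, 2018). Together, these facts are the counterpart of our result at an exponentially distributed training time. Dimension-free error bounds are known for ridge regression (Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024) and for spectral filters (Cheng, 2026). Lemma A.1 is a tool of this type, which we prove in the form we need by Gaussian integration by parts (see Pastur & Shcherbina, 2011). Our contribution is the clock and its consequences.

**Lévy processes.** The law of the maximum of a Lévy process without upward jumps is classical (Kyprianou, 2014), as is the link between random time changes and equations with memory (Meerschaert & Scheffler, 2008). The closest mathematical precedent is Kuznetsov (2018), who relates free convolution semigroups to classical subordinators. We know of no earlier use of these ideas to compare models of different size.

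**Double descent.** Averaging over random features is known to remove the interpolation peak in proportional limits (Adlam & Pennington, 2020; d'Ascoli et al., 2020). Corollary 5.1 gives a finite-time version for any fixed dataset.

## 3 A RANDOM CLOCK FOR THE RANDOM SUBSPACE MODEL

### 3.1 The model and its clock

**Setup.** The large model has parameters $\beta\in\mathbb R^P$ and loss $L(\beta)=\frac12\|K\beta-y\|^2$. The small model is $\beta_t=R\theta_t$, where $R\in\mathbb R^{P\times p}$ has independent standard Gaussian entries. The large model's trajectory $B_u$ and the small model's trajectory solve

$$\dot B_u=-\nabla L(B_u),\qquad \dot\theta_t=-R^\top\nabla L(R\theta_t),\qquad B_0=0,\quad\theta_0=0. \tag{1}$$

Other initializations of $\beta$ and other learning rates reduce to this case by translation and a change of time unit. The path $KB_u$ is the reference trajectory $A_u$ of Anonymous (2026). A test input with features $q$ receives the prediction $q^\top\beta$.

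Let $\Sigma=K^\top K$ have rank $n$ and eigenvalues $\sigma_1\ge\dots\ge\sigma_P\ge0$, and let $\Pi$ be the projection onto its kernel. Dropping a constant from $L$, we take $y$ in the range of $K$. We write $y_i$ for its coordinates along the left singular vectors, with $y_i=0$ if $\sigma_i=0$.

**The clock.** For each $j\le n$, run an independent Poisson process of rate $\sigma_j$. At each of its arrivals, draw an independent exponential *setback* of mean $1/\sigma_j$. Let $J_t$ be the sum of all setbacks up to time $t$, and define

$$\tau_t=\tau_{p,t}=\sup_{0\le u\le t}\,(pu-J_u),\qquad \bar B_t=\mathbb E\,B_{\tau_t}. \tag{2}$$

**Counting modes.** The typical size of $\tau_t$ will be the unique $s>0$ satisfying

$$s=(p-d(s))\,t,\qquad d(s)=\sum_j\frac{\sigma_js}{1+\sigma_js}. \tag{3}$$

Here $d(s)$ is a soft count of the modes that the large model has learned by time $s$. Set

$$\pi_j=\frac{\sigma_js}{(1+\sigma_js)^2},\qquad a=\sum_j\pi_j,\qquad v=p-d(s)+a,\qquad \|y\|_s^2=\sum_j\pi_jy_j^2. \tag{4}$$

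The weight $\pi_j$ peaks at $\sigma_js=1$, so $a$ counts the modes now being learned. We call $v\le p$ the number of *spare parameters*.

### 3.2 Main result

Throughout, $c$, $C$ and $v_0$ are positive absolute constants.

**Theorem 3.1 (Random-time equivalence).** *For all $K$, $y$, $p$ and $t>0$ such that $v\ge v_0$,*

$$\|\mathbb E\beta_t-\bar B_t\|\le\frac Cv\|\bar B_t\|, \tag{5}$$

$$\frac cv\|\bar B_t\|^2\,\Pi\ \preceq\ \operatorname{Cov}(\beta_t)\ \preceq\ \frac Cv\|\bar B_t\|^2\,I, \tag{6}$$

$$\big|\mathbb EL(\beta_{t/2})-\mathbb EL(B_{\tau_t/2})\big|\le\frac Cv\|y\|_s^2. \tag{7}$$

The proof is in Appendix A. By equations 5 and 6, a *single* small model predicts $q^\top\bar B_t$ at any given input, up to a root-mean-square error of $C\|q\|\|\bar B_t\|/\sqrt v$.

**Why scale acts like a random time.** The process in equation 2 satisfies

$$\mathbb E\,e^{(pt-J_t)/x}=e^{\lambda t}\quad\text{exactly when}\quad\lambda x+d(x)=p. \tag{8}$$

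The condition on the right is the Marchenko–Pastur equation. In random matrix theory, it says that a ridge penalty $\lambda$ on the small model acts like a penalty $1/x$ on the large one. In the theory of Lévy processes, it says that the running maximum at an exponential time of rate $\lambda$ is exponential with rate $1/x$. Ridge regression is the mean of gradient flow stopped at an exponential time, so the two statements match. Inverting the Laplace transform in $t$ leads to the theorem.

**Corollary 3.2 (Two finite scales).** *Let $p'>p$, and let $\varsigma\in[0,t]$ solve $(p'-p)\varsigma=\tau_{p,t-\varsigma}$. Then $\varsigma\le pt/p'$, and an independent clock of scale $p'$, read at time $\varsigma$, has the law of $\tau_{p,t}$. If $v\ge v_0$ and $\beta'$ is an independent model of scale $p'$, then*

$$\|\mathbb E\beta_t-\mathbb E\beta'_\varsigma\|\le\frac Cv\|\bar B_t\|. \tag{9}$$

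The matching time $pt/p'$ of scale-time equivalence is thus the largest value that $\varsigma$ can take. In particular, at fixed $pt$ the clock increases stochastically with $p$.

**Remark 3.3 (On the rate and the loss).** (a) The order $1/v$ in equation 5 is attained already when $n=1$. (b) For a general convex loss, the small model can end a constant distance from the linear span of the large model's trajectory. Appendix B proves both statements.

### 3.3 When are there enough spare parameters?

The relative error depends on time only through $v$. Since $d(s)\le\min(n,s\operatorname{tr}\Sigma)$, we always have $v\ge p-n$ and $v\ge p/(1+t\operatorname{tr}\Sigma)$. If $n\ge2p$, then for all $t$,

$$v\ge\frac{p}{4(1+\sigma_{\lceil p/4\rceil}/\sigma_{2p})}. \tag{10}$$

This is immediate if $d(s)\le p/2$. Otherwise, $d(s)<p$ forces $\sigma_{2p}s<1$, and summing over $j\ge\lceil p/4\rceil$ gives $a\ge(d(s)-p/4)/(1+\sigma_{\lceil p/4\rceil}s)$.

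The error in equation 5 is therefore $O(1/p)$ at every time if $p\ge2n$, or if $p\le n/2$ and the spectrum is a power law. The theorem can become uninformative very late in training when $p$ is within a constant of $n$, and for geometrically decaying spectra.

### 3.4 Reading the clock

The following are properties of the clock, which carry over to the model wherever $v$ is large. Every mode erases on average one unit of progress per unit time, whatever its eigenvalue, so $pt-J_t$ has drift $p-n$.

**C1 (early training).** With probability $e^{-t\operatorname{tr}\Sigma}$ there has been no setback, and $\tau_t=pt$.

**C2 (above the threshold).** If $p>n$, then $\tau_t/t\to p-n$ by the law of large numbers.

**C3 (at the threshold).** If $p=n$, Donsker's theorem shows that $\tau_t/\sqrt t$ converges in law to $|\mathcal N(0,2\sum_{j\le n}\sigma_j^{-1})|$.

**C4 (below the threshold).** If $p<n$, the clock stops at an exponential value whose mean $s_\infty$ solves $d(s_\infty)=p$ (let $\lambda\to0$ in equation 21). This recovers the known ridge estimator $\bar B_\infty=(\Sigma+s_\infty^{-1})^{-1}K^\top y$.

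**C5 (power laws).** Let $\sigma_j=j^{-\gamma}$ with $\gamma>1$, and let $p$ and $P/p$ tend to infinity. The Laplace exponent of $p^{-\gamma}J_{p^{\gamma-1}t}$ at $\kappa$ is $\kappa\,d(p^\gamma/\kappa)/p$, which tends to a multiple of $\kappa^{1-1/\gamma}$. Hence $p^{-\gamma}\tau_{p^{\gamma-1}t}$ converges in law to $\sup_{u\le t}(u-S_u)$, where $S$ is a stable subordinator of index $1-1/\gamma$.

## 4 FROM THE CLOCK BACK TO SCALE-TIME EQUIVALENCE

**A deterministic exchange.** Anonymous (2026) compares whole output vectors, in Euclidean norm, at a deterministic matching time. The variance of the clock decides when this is possible.

**Theorem 4.1 (When scale trades for time).** *For all $K$, $p$ and $t>0$,*

$$s\le\mathbb E\tau_t\le2s,\qquad c\,\frac av\le\frac{\operatorname{Var}\tau_t}{s^2}\le C\,\frac av. \tag{11}$$

*If $v\ge v_0$, then*

$$\mathbb E\|K\beta_t-KB_s\|^2\le C\,\frac{a+1}v\,\|y\|_s^2. \tag{12}$$

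*If $a\ge v_0$, then for every $b>0$, with $c_b>0$ depending only on $b$,*

$$\inf_{u\ge0}\mathbb E\|K\beta_t-KB_u\|^2\ge c_b\,\frac av\sum_{i:\,\sigma_is\le b}\pi_iy_i^2. \tag{13}$$

The bounds match whenever a fixed fraction of $\|y\|_s^2$ lies on modes with $\sigma_is\le b$. For such targets and large $v$, the error is small relative to $\|y\|_s^2$ **if and only if $a\ll p-d(s)$**. The matching time is then $(p-d(s))t$. It reduces to $pt$ when $d(s)\ll p$, but the exchange can remain valid after most parameters are used up, for instance after a gap in the spectrum.

**Non-convex losses.** Now train on $L(\beta)+\ell(K_1\beta)$. Here $K_1$ is any matrix, $\|\nabla\ell\|\le l$, and $\nabla\ell$ is $h$-Lipschitz. Define $\tau$, $\bar B$, $s$ and $v$ from $L$ alone.

**Theorem 4.2 (The clock as a memory).** *Let $\bar\alpha$ solve the deterministic equation*

$$\bar\alpha_t=K_1\bar B_t-\mathbb E\int_0^tK_1e^{-\tau_u\Sigma}K_1^\top\nabla\ell(\bar\alpha_{t-u})\,d\tau_u. \tag{14}$$

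*If $v\ge v_0$, the small model trained on the perturbed loss satisfies*

$$\mathbb E\|K_1\beta_t-\bar\alpha_t\|\le\frac C{\sqrt v}\Big(\|K_1\|_F\|\bar B_t\|+l\,\|K_1\|_F^2\,s\log\frac{ept}s\Big)\,\mathbb Ee^{h\|K_1\|^2\tau_t}. \tag{15}$$

When $K=0$, we have $\tau_t=s=pt$ and $v=p$, and equation 14 is the reference flow of Anonymous (2026) at time $pt$. This recovers their $p^{-1/2}$ rate. In general the quadratic part may have any rank and curvature, and it only slows the clock in the exponent.

## 5 A CONSEQUENCE: TWO MECHANISMS OF DOUBLE DESCENT

Return to the squared loss, with labels $K\beta^*+\varepsilon$. Anonymous (2026) conjectures that, where scale-time equivalence holds, test error follows the large model's signal and noise formula at time $pt$. Along a mode with $\sigma_i>0$, our description reads

$$(\bar B_t-\beta^*)_i=-\beta_i^*\,\mathbb Ee^{-\sigma_i\tau_t}+\varepsilon_i\,\frac{1-\mathbb Ee^{-\sigma_i\tau_t}}{\sqrt{\sigma_i}}. \tag{16}$$

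These are the conjectured signal and noise terms, with each exponential averaged over the clock. In this form they describe the mean model even where the deterministic equivalence fails.

**Corollary 5.1.** *Let $v\ge v_0$. Every convex, 1-Lipschitz test metric $F$ satisfies*

$$F(\mathbb E\beta_t)-\frac Cv\|\bar B_t\|\le\mathbb EF(B_{\tau_t})\le\max_{u\le pt}F(B_u). \tag{17}$$

*For the test error $\mathcal R(\beta)=(\beta-\beta^*)^\top M(\beta-\beta^*)$ with $M\succeq0$,*

$$\frac cv\operatorname{tr}(M\Pi)\|\bar B_t\|^2\le\mathbb E\mathcal R(\beta_t)-\mathcal R(\mathbb E\beta_t)\le\frac Cv\operatorname{tr}(M)\|\bar B_t\|^2. \tag{18}$$

*Proof.* Equation 17 follows from equation 5, Jensen's inequality and $\tau_t\le pt$. The middle term of equation 18 is $\operatorname{tr}(M\operatorname{Cov}\beta_t)$, so equation 6 applies. $\square$

Up to the stated error, then, a parameter-wise peak of the mean model cannot exceed the worst error along the large model's training curve. This is the part of double descent that scale inherits from time. A single model pays the additional variance in equation 18, which grows when spare parameters run out, as they do at the interpolation threshold.

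## 6 DISCUSSION

**Limitations.** (1) The subspace is Gaussian, the features are fixed, and time is continuous. (2) Our bounds are moment bounds at each time, whereas the bound of Anonymous (2026) holds on one event for all times. (3) Random stopping describes the mean model, each fixed prediction and the mean loss. It is not an equality in law of parameter vectors. (4) Theorem 4.2 retains an exponential factor for the non-convex term.

**Outlook.** A random training set is a second random projection. It would be interesting to find a single clock for scale, time and data, and to include minibatch noise in it.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## A PROOFS

The constants $c,C$ may change between occurrences, and $v_0$ is enlarged finitely many times.

### A.1 The clock and the Marchenko–Pastur equation

**Coordinates.** By rotation invariance, assume that $L(\beta)=\frac12\sum_i(\sqrt{\sigma_i}\beta_i-y_i)^2$. Let $z_i\in\mathbb R^p$ be the rows of $R$. Put $w_i=\sqrt{\sigma_i}y_i$ and $f_t(\xi)=\int_0^te^{-u\xi}du$. Solving equation 1 gives

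$$(B_u)_i=f_u(\sigma_i)w_i,\qquad\beta_t=N_tw,\qquad N_t=Rf_t(H)R^\top,\qquad H=\sum_i\sigma_iz_iz_i^\top. \tag{19}$$

**Two published facts.** Let $\Psi_\lambda(\zeta)=\lambda\zeta+d(\zeta)$. For $\lambda>0$, let $x(\lambda)$ be the positive root of $\Psi_\lambda=p$, so that $s=x(1/t)$. Call a function *Stieltjes* if it equals $\int\rho(d\xi)/(\lambda+\xi)$ for a positive measure $\rho$ on $[0,\infty)$.

* **(F1)** The function $x$ is Stieltjes, with a measure $\nu$ of mass $p$. For $\operatorname{Im}\lambda>0$, $x(\lambda)$ is the only root of $\Psi_\lambda=p$ in the open lower half-plane. This is the theorem of Marchenko & Pastur (1967) and Silverstein & Bai (1995), with aspect ratio $P/p$ and population eigenvalues $p\sigma_j$.
* **(F2)** A function is Stieltjes if it is analytic off $(-\infty,0]$, is positive on $(0,\infty)$, vanishes at $+\infty$, and maps the upper half-plane into the lower one (Schilling et al., 2012, Chapter 7).

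By (F2), $x/(1+\sigma x)$ is Stieltjes for each $\sigma\ge0$. Call its measure $\nu_\sigma$.

For $\mu>0$, let $v(\mu)=x(\mu)\Psi_\mu'(x(\mu))$, which is the value of $v$ at time $1/\mu$. For $m\ge1$,

$$x'(\mu)=-\frac{x(\mu)^2}{v(\mu)},\qquad x(\mu)\le x(\mu/m)\le mx(\mu),\qquad\frac{v(\mu)}m\le v(\mu/m)\le v(\mu). \tag{20}$$

The first claim is implicit differentiation. The second holds because $x$ decreases and $\mu x=p-d(x)$ is nondecreasing. The third follows from the second and the two formulas

$$v=\mu x+\sum_j\frac{\sigma_jx}{(1+\sigma_jx)^2}=p-\sum_j\Big(\frac{\sigma_jx}{1+\sigma_jx}\Big)^2.$$

**The law of the clock.** The compound Poisson formula gives $\mathbb Ee^{-J_t/x}=e^{-td(x)/x}$, which is equation 8. So $\exp((pt-J_t)/x(\lambda)-\lambda t)$ is a martingale. Let $\Theta_u$ be the first time that $pt-J_t$ exceeds $u$. The martingale is bounded until $\Theta_u$, there is no overshoot, and it tends to zero if $\Theta_u=\infty$. Optional stopping gives

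$$\int_0^\infty\lambda e^{-\lambda t}\,\mathbb P(\tau_t>u)\,dt=\mathbb Ee^{-\lambda\Theta_u}=e^{-u/x(\lambda)}. \tag{21}$$

Multiply by $e^{-u\sigma}$ and integrate over $u$. The result is $x/(1+\sigma x)$, while $\int_0^\infty\lambda e^{-\lambda t}f_t(\xi)dt=1/(\lambda+\xi)$. Uniqueness of Laplace transforms and the inequalities $1\le(t^{-1}+\xi)f_t(\xi)\le2$ yield

$$\mathbb Ef_{\tau_t}(\sigma)=\int f_t\,d\nu_\sigma,\qquad\frac s{1+\sigma s}\le\mathbb Ef_{\tau_t}(\sigma)\le\frac{2s}{1+\sigma s}. \tag{22}$$

Similarly, with $g(u)=\int e^{-u\xi}\nu(d\xi)\le p$ and $*$ denoting convolution on $[0,\infty)$,

$$\mathbb E\tau_t^m/m!=(g^{*m}*1)(t), \tag{23}$$

since both sides have Laplace transform $x^m/\lambda$.

### A.2 A resolvent estimate

In this subsection $|\arg\lambda|\le2\pi/3$, $\mu=|\lambda|>0$ and $v=v(\mu)$. A subscript $0$ denotes evaluation at $\mu$ in place of $\lambda$. A sum of complex numbers in a cone of opening $2\pi/3$ has modulus at least half the sum of their moduli. Hence a Stieltjes function $\Phi$ has argument between $0$ and $-\arg\lambda$, and for $\sigma\ge0$,

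$$\tfrac12\Phi_0\le|\Phi|\le2\Phi_0,\qquad|1+\sigma\Phi|\ge\tfrac14(1+\sigma\Phi_0),\qquad|\Phi'(\lambda)|\le4|\Phi'(\mu)|. \tag{24}$$

**Lemma A.1.** *Let $H'$ be $H$ with at most two summands deleted, and let $z$ be an independent standard Gaussian vector. Put $G=(\lambda+H')^{-1}$ and $Q=z^\top Gz$. If $v\ge v_0$, then for $k=0,1,2$,*

$$|\mathbb EQ-x|\le\frac{Cx_0}v,\qquad\mathbb E\Big[Q_0^{-k}\big(|Q-x|^2+z^\top G_0^2z\big)\Big]\le\frac{Cx_0^{2-k}}v.$$

*Proof.* Let $T=\operatorname{tr}G$, and let $\mathbb E_k$ be expectation under the law reweighted by $Q_0^{-k}$. We have $\|G_0\|\le1/\mu$, $Q_0\ge\|z\|^2/(\mu+\|H'\|)$ and $p\ge v_0$. These bounds justify all integrations by parts and differentiations under the expectation below.

**Step 1: integration by parts in the rows.** Let $\mathcal I$ be the set of retained indices. Define

$$\gamma_i=\frac{\sigma_i}{1+\sigma_iT},\qquad V_i=\gamma_iGz_i,\qquad M_m=\sum_{i\in\mathcal I}\gamma_i^m\sigma_iz_iz_i^\top.$$

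For $i\in\mathcal I$, differentiation in $z_i$ gives

$$\operatorname{div}(Gz_i)=T-\sigma_i\big(Tz_i^\top Gz_i+z_i^\top G^2z_i\big),\qquad\nabla\gamma_i=2\sigma_i\gamma_i^2G^2z_i.$$

Since $\operatorname{tr}(H'G)=p-\lambda T$, it follows that

$$\sum_{i\in\mathcal I}(z_i^\top V_i-\operatorname{div}V_i)=p-\Psi_\lambda(T)+\mathcal E,\qquad\mathcal E=\sum_{i\notin\mathcal I}\gamma_iT+\operatorname{tr}(M_1G^2)-2\operatorname{tr}(M_2G^3).$$

The derivative of $H'$ along the field $(V_i)$ is $\Delta=GM_1+M_1G$. For a test function $\phi(H',z)$, Gaussian integration by parts therefore gives

$$\mathbb E\big[\phi\,(p-\Psi_\lambda(T)+\mathcal E)\big]=\mathbb E\,\partial_{H'}\phi[\Delta], \tag{25}$$

where the derivative is extended linearly to complex directions.

Write $\|X\|_\circ=\|G_0^{1/2}XG_0^{1/2}\|$. We have $|\gamma_i|\le4/T_0$ and $\|H'\|_\circ\le1$, so Cauchy–Schwarz gives $\|M_m\|_\circ\le(4/T_0)^m$. Also, $G$ commutes with $G_0$ and $|G|\preceq2G_0\preceq2T_0I$. Thus $|\operatorname{tr}(M_mG^{j+1})|\le CT_0^{j-m}$ for $1\le j,m\le3$. Using $\partial_\lambda G=-G^2$ and $\partial_\lambda\gamma_i=\gamma_i^2\operatorname{tr}G^2$, we obtain

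$$|\mathcal E|+\|\Delta\|_\circ\le C,\qquad|\partial_\lambda\mathcal E|+\|\partial_\lambda\Delta\|_\circ\le CT_0.$$

Let $\Lambda\phi$ be the supremum of $|\partial_{H'}\phi[X]|$ over real symmetric $X$ with $\|X\|_\circ\le1$. Then $\Lambda T_0\le T_0$, $\Lambda T\le4T_0$ and $\Lambda Q_0\le Q_0$. Apply equation 25 to $Q_0^{-k}\phi$. Then differentiate it in $\lambda$ at $\lambda=\mu$, keeping the test function fixed. The two results are

$$\big|\mathbb E_k[\phi\,(\Psi_\lambda(T)-p)]\big|\le C\,\mathbb E_k[|\phi|+\Lambda\phi], \tag{26}$$

$$\big|\mathbb E_k[\phi\,\Psi_\mu'(T_0)\operatorname{tr}G_0^2]\big|\le C\,\mathbb E_k[T_0(|\phi|+\Lambda\phi)]. \tag{27}$$

**Step 2: the real axis.** Factor $\Psi_\lambda(\zeta)-p=(\zeta-x)D_\lambda(\zeta)$, where

$$D_\lambda(\zeta)=\lambda+\sum_j\frac{\sigma_j}{(1+\sigma_j\zeta)(1+\sigma_jx)}.$$

With $Y=T_0/x_0$, we have $x_0D_\mu(T_0)\ge v/(1+Y)$ and $x_0\Psi_\mu'(T_0)\ge v/(1+Y)^2$. For $m=1,2$, take $\lambda=\mu$ and $\phi=(Y-1)^{2m-1}(1+Y)$ in equation 26:

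$$v\,\mathbb E_k(Y-1)^{2m}\le C\,\mathbb E_k\big[(Y-1)^{2m-2}+(Y-1)^{2m}\big].$$

For large $v_0$ the last term is absorbed on the left, which bounds the second and fourth moments of $Y-1$. Taking $\phi=(1+Y)^2$ in equation 27, we conclude that

$$\mathbb E_k(Y-1)^2\le C/v,\qquad\mathbb E_k\operatorname{tr}G_0^2\le Cx_0^2/v. \tag{28}$$

**Step 3: the sector.** By conjugation and continuity, assume $\operatorname{Im}\lambda>0$. Consider

$$\Omega=\{x_0/9<|\zeta|<9x_0,\ -5\pi/6<\arg\zeta<\pi/6\},$$

$$\Omega'=\{x_0/8\le|\zeta|\le8x_0,\ -2\pi/3\le\arg\zeta\le0\}.$$

On $\Omega$ we have $|D_\lambda|<Cv/x_0$. At the point $x\in\Omega'$, equations 20 and 24 give $|D_\lambda(x)|=|x/x'|\ge v/(8x_0)$.

Moreover, $D_\lambda$ has no zero in $\Omega$. A zero would be a second root of $\Psi_\lambda=p$. In the open lower half-plane this is excluded by (F1), and for $0\le\arg\zeta<\pi/6$ we have $\operatorname{Im}\Psi_\lambda(\zeta)>0$.

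Thus $\log(Cv/(x_0|D_\lambda|))$ is positive and harmonic on $\Omega$. The two domains are fixed up to dilation, so Harnack's inequality and Cauchy's estimate give

$$|D_\lambda|\ge cv/x_0,\qquad|D_\lambda'|\le Cv/x_0^2\qquad\text{on }\Omega'.$$

Fix a smooth $\chi$ with $\mathbf 1_{[1/2,2]}\le\chi\le\mathbf 1_{[1/4,4]}$. If $\chi(Y)\ne0$, then $T\in\Omega'$. Apply equation 26 with $\phi=\chi(Y)/D_\lambda(T)$ and with $\phi=\chi(Y)\overline{(T-x)}/D_\lambda(T)$. This gives $|\mathbb E_k[\chi(Y)(T-x)]|\le Cx_0/v$ and $\mathbb E_k[\chi(Y)|T-x|^2]\le Cx_0^2/v$. Where $\chi(Y)\ne1$, we have $|T-x|^m\le Cx_0^m(Y-1)^2$ for $m=1,2$. By equation 28,

$$|\mathbb E_kT-x|\le Cx_0/v,\qquad\mathbb E_k|T-x|^2\le Cx_0^2/v. \tag{29}$$

Since $\mathbb EQ=\mathbb ET$, the first claim of the lemma follows.

**Step 4: integration by parts in $z$.** For $X$ independent of $z$, we have $\mathbb E[\phi\,(z^\top Xz-\operatorname{tr}X)]=\mathbb E[(\nabla_z\phi)^\top Xz]$. With $\phi=Q_0^{-k}$ and $X=G_0^2$ the right side is nonpositive, so

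$$\mathbb E_kz^\top G_0^2z\le\mathbb E_k\operatorname{tr}G_0^2\le Cx_0^2/v.$$

With $\phi=Q_0^{-k}\overline{(Q-T)}$ and $X=G$, we get

$$\mathbb E_k|Q-T|^2\le8\,\mathbb E_kz^\top G_0^2z+4k\,\mathbb E_k\big[|Q-T|\,\|G_0\|\big].$$

As $\|G_0\|^2\le\operatorname{tr}G_0^2$, Cauchy–Schwarz and equations 28 and 29 give $\mathbb E_k|Q-x|^2\le Cx_0^2/v$.

It remains to bound the normalizing constants. At $\lambda=\mu$ the last estimate implies $\mathbb E_kQ_0\ge x_0/2$, that is, $\mathbb EQ_0^{-k}\le(2/x_0)\,\mathbb EQ_0^{1-k}$. Hence $\mathbb EQ_0^{-k}\le(2/x_0)^k$. $\square$

**Entries of the resolvent.** Let $\hat N_{ji}(\lambda)=z_j^\top(\lambda+H)^{-1}z_i$. We claim that

$$\Big|\mathbb E\hat N_{ii}-\frac x{1+\sigma_ix}\Big|\le\frac{Cx_0}{v(1+\sigma_ix_0)^2},\qquad\mathbb E\Big|\hat N_{ji}-\frac{\delta_{ij}\,x}{1+\sigma_ix}\Big|^2\le\frac{Cx_0^2}{v(1+\sigma_ix_0)^2}. \tag{30}$$

For $j=i$, delete row $i$ and take $z=z_i$. The Sherman–Morrison formula gives $\hat N_{ii}=Q/(1+\sigma_iQ)$, so

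$$\hat N_{ii}-\frac x{1+\sigma_ix}=\frac{Q-x}{(1+\sigma_iQ)(1+\sigma_ix)}=\frac1{(1+\sigma_ix)^2}\Big(Q-x-\frac{\sigma_i(Q-x)^2}{1+\sigma_iQ}\Big).$$

The lemma with $k=0$ bounds the mean square. With $k=1$ and $|\sigma_i/(1+\sigma_iQ)|\le4/Q_0$, it bounds the mean.

For $j\ne i$, delete row $j$, which by equation 24 costs a factor of at most $4$ in $|\hat N_{ji}|$. Average over $z_j$ and then delete row $i$. With both rows deleted and $z=z_i$,

$$\mathbb E|\hat N_{ji}|^2\le C\,\mathbb E\frac{z^\top G_0^2z}{(1+\sigma_iQ_0)^2}.$$

Now use $1+\sigma_iQ_0\ge(1+\sigma_ix_0)\min(1,Q_0/x_0)$ and the lemma with $k=0,2$.

### A.3 Proof of Theorem 3.1

From here on $v=v(1/t)$. Put $r_i=s/(1+\sigma_is)$ and $\bar N_t=\mathbb Ef_{\tau_t}(\Sigma)$. By equation 22, $\|\bar B_t\|^2$ lies between $\sum_ir_i^2w_i^2$ and four times that sum.

**Returning to the time domain.** Let $\Gamma$ consist of the rays $\arg\lambda=\pm2\pi/3$, $|\lambda|\ge1/t$, joined by the arc of radius $1/t$ through $1/t$. For $\xi\ge0$,

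$$f_t(\xi)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{e^{\lambda t}}{\lambda}\,\frac{d\lambda}{\lambda+\xi}.$$

This integral sends $\hat N$ to $N_t$. By equation 22, it sends $x/(1+\sigma_ix)$ to $(\bar N_t)_{ii}$. On $\Gamma$ we have $v(\mu)\ge v$ and $s/(\mu t)\le x_0\le s$, and also $\int_\Gamma|e^{\lambda t}|\,t\,|d\lambda|\le C$. Equation 30 and Minkowski's inequality give

$$|\mathbb E(N_t-\bar N_t)_{ii}|\le\frac{Cr_i^2}{vs}\le\frac{Cr_i}v,\qquad\mathbb E(N_t-\bar N_t)_{ji}^2\le\frac{Cr_i^2}v. \tag{31}$$

**Mean and covariance.** Changing the sign of a row $z_i$ preserves $H$. So the entries of $N=N_t$ above the diagonal are centered, mutually uncorrelated, and uncorrelated with the diagonal. Equation 5 follows from equation 31. For a unit vector $q$,

$$\operatorname{Var}(q^\top Nw)\le\sum_iw_i^2\operatorname{Var}N_{ii}+2\sum_{i\ne j}q_j^2w_i^2\,\mathbb EN_{ji}^2\le\frac Cv\sum_ir_i^2w_i^2. \tag{32}$$

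This is the upper bound in equation 6.

**The lower bound.** The rows with $\sigma_i=0$ are independent of $\theta_t$ and of the other rows. Hence $\operatorname{Cov}\beta_t\succeq\mathbb E\|\theta_t\|^2\,\Pi$. With $\mu=1/t$, sign symmetry and $f_t(\xi)\ge1/(\mu+\xi)$ give

$$\mathbb E\|\theta_t\|^2\ge\sum_iw_i^2\big(-\partial_\mu\mathbb E\hat N_{ii}(\mu)\big).$$

Choose $\mu'>\mu$ with $x(\mu')=s/2$. Then $\mu's/2=\mu s+d(s)-d(s/2)\le v$. Between $\mu$ and $\mu'$, the function $x/(1+\sigma_ix)$ falls by at least $r_i^2/(2s)$. By equation 30, $\mathbb E\hat N_{ii}$ falls by at least $r_i^2/(4s)$. It is convex, so its slope at $\mu$ has magnitude at least $r_i^2/(4s\mu')\ge r_i^2/(8v)$. This completes equation 6.

**Training loss.** Let $W=\Sigma^{1/2}RR^\top\Sigma^{1/2}$. The residual at time $t$ is $e^{-tW}y$, and $e^{-tW}=I-\Sigma^{1/2}N_t\Sigma^{1/2}$. Thus

$$2\,\mathbb EL(\beta_{t/2})=\sum_iy_i^2\big(1-\sigma_i\mathbb E(N_t)_{ii}\big).$$

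Replacing $\mathbb EN_t$ by $\bar N_t$ gives $2\,\mathbb EL(B_{\tau_t/2})$. Since $\sigma_ir_i^2/s=\pi_i$, equation 31 yields equation 7. $\square$

### A.4 Proof of Corollary 3.2

The solution $\varsigma=\varsigma_t$ exists and is unique because $\tau$ is continuous and nondecreasing. The inequality $\tau_{p,t-\varsigma}\le p(t-\varsigma)$ gives $\varsigma\le pt/p'$.

We have $\varsigma_t>u$ exactly when $u+\Theta_{(p'-p)u}<t$. Let $t$ be exponential with rate $\lambda$. By equation 21, $\varsigma_t$ is then exponential with rate $\lambda'=\lambda+(p'-p)/x(\lambda)$. But $\lambda'x(\lambda)+d(x(\lambda))=p'$. So equation 21 at scale $p'$ shows that the second clock, read at $\varsigma_t$, is exponential with mean $x(\lambda)$, as is $\tau_{p,t}$. Uniqueness of Laplace transforms and continuity in $t$ give equality in law at every fixed $t$.

Now fix $t$ and set $\lambda=1/t$. Markov's inequality gives $\mathbb P(\varsigma>u)\le e^{1-\lambda'u}$. At time $1/\lambda'$, the larger model has the same value of $s$ and has $v+p'-p$ spare parameters. Let $m=\max(1,\lambda'u)$. By equation 20, at time $u$ it has at least $v/m$ spare parameters, and its value of $r_i$ is at most $mr_i$. We claim that

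$$|\mathbb E(N_u'-\bar N_u')_{ii}|\le Cm^2r_i/v.$$

If $v/m\ge v_0$, this is equation 31. Otherwise, $f_u\le mf_{1/\lambda'}$ and equations 22 and 31 place both terms in $[0,Cmr_i]$, which suffices because $m>v/v_0$.

Average over $u=\varsigma$, using the exponential tail and $\mathbb E\bar N_\varsigma'=\bar N_t$. This gives $\|\mathbb E\beta_\varsigma'-\bar B_t\|\le C\|\bar B_t\|/v$, and equation 5 finishes the proof. $\square$

### A.5 Proof of Theorem 4.1

**Variance of the clock.** The bounds on the mean are equation 22 with $\sigma=0$. By equation 23,

$$\operatorname{Var}\tau_t=\iint_{u,u'\ge0,\ u+u'\le t}\big[g(u)g(u')-g(t-u')g(t-u)\big]\,du\,du'.$$

The bracket is the integral of $e^{-u\xi-u'\xi'}(1-e^{-(t-u-u')(\xi+\xi')})$ against $\nu(d\xi)\nu(d\xi')$. Put $\mu=1/t$. The integral of this expression over $u,u'$ is within absolute constant factors of

$$\frac1{(\mu+\xi)(\mu+\xi')}\Big(\frac\xi{\mu+\xi}+\frac{\xi'}{\mu+\xi'}\Big).$$

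For the upper bound, use $1-e^{-z}\le\min(1,z)$. For the lower bound, restrict to $u,u'\le t/4$. Therefore $\operatorname{Var}\tau_t$ is comparable to

$$s\int\frac{\xi\,\nu(d\xi)}{(\mu+\xi)^2}=s\,\big(s+\mu x'(\mu)\big)=s^2\,\frac av,$$

where we used equation 20 and $\mu s=v-a$.

**Error of a deterministic exchange.** Let $\xi_i$ be distributed according to the expected spectral measure of $W$ at the $i$th basis vector. Sign symmetry gives

$$\mathbb E\|K\beta_t-KB_u\|^2=\sum_iy_i^2\,\mathbb E\big(e^{-t\xi_i}-e^{-u\sigma_i}\big)^2. \tag{33}$$

Fix $i$. Let $m(\lambda)=\mathbb E[\lambda/(\lambda+\xi_i)]=1-\sigma_i\mathbb E\hat N_{ii}(\lambda)$ and $\bar m=1/(1+\sigma_ix)$. By equations 20 and 30, $|m-\bar m|\le C\pi_i/v$ on the disc $|\lambda-\mu|\le\mu/2$. Cauchy's estimate gives the same bound for $\mu|m'-\bar m'|$ at its center. Evaluate these functions at $\mu$ from now on. The variable $U=1/(1+t\xi_i)$ has mean $m$, and

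$$\operatorname{Var}U=m-m^2-\mu m'=\frac{\pi_i}v\,\big(a+O(1)\big). \tag{34}$$

The function $\varphi(z)=e^{1-1/z}$, with $\varphi(0)=0$, is Lipschitz and strictly increasing on $[0,1]$. It satisfies $\varphi(U)=e^{-t\xi_i}$ and $\varphi(\bar m)=e^{-s\sigma_i}$. So equations 33 and 34 give equation 12.

If $\sigma_is\le b$, then $m\ge\bar m/2\ge1/(2+2b)$. By compactness, the divided differences of $\varphi$ between such an $m$ and any point of $[0,1]$ are at least some $c_b'>0$. For every constant $\omega$,

$$c_b'\operatorname{Var}U\le\mathbb E[(\varphi(U)-\omega)(U-m)]\le\big(\mathbb E(\varphi(U)-\omega)^2\,\operatorname{Var}U\big)^{1/2}.$$

When $a\ge v_0$, equation 34 gives $\operatorname{Var}U\ge\pi_ia/(2v)$. Taking $\omega=e^{-u\sigma_i}$ proves equation 13. $\square$

### A.6 Proof of Theorem 4.2

Variation of constants gives

$$K_1\beta_t=K_1N_tw-\int_0^tK_1\dot N_uK_1^\top\nabla\ell(K_1\beta_{t-u})\,du.$$

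Equation 14 is the same equation with $\bar N$ in place of $N$. Increments of $f_{\tau_u}(\sigma)$ lie between zero and those of $\tau_u$, so $0\preceq\dot{\bar N}_u\preceq g(u)I$. In particular the kernel is bounded, and equation 14 has a unique solution.

The function $\delta(t)=\mathbb E\|K_1\beta_t-\bar\alpha_t\|$ is locally bounded. On $[0,t]$ it satisfies $\delta\le\epsilon+h\|K_1\|^2\,g*\delta$, where

$$\epsilon=\sup_{u\le t}\mathbb E\|K_1(N_u-\bar N_u)w\|+l\int_0^t\mathbb E\|K_1(\dot N_u-\dot{\bar N}_u)K_1^\top\|_F\,du.$$

Iterating and using equation 23 gives $\delta(t)\le\epsilon\,\mathbb Ee^{h\|K_1\|^2\tau_t}$.

At earlier times $v$ is no smaller and $\|\bar B\|$ is no larger. So Theorem 3.1 bounds the first term of $\epsilon$ by $C\|K_1\|_F\|\bar B_t\|/\sqrt v$.

For the second term, repeat the contour integral at time $u$ without the factor $1/\lambda$. Every entry of $\dot N_u-\dot{\bar N}_u$ then has root mean square at most $Cx(1/u)/(u\sqrt v)$. By the sign symmetry used in equation 32, the same bound holds for its bilinear form on any two unit vectors. The integrand is therefore at most $C\|K_1\|_F^2\,x(1/u)/(u\sqrt v)$. Finally, $x(1/u)\le\min(pu,s)$, and

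$$\int_0^t\min(pu,s)\,\frac{du}u=s\log\frac{ept}s.\qquad\square$$

## B TWO EXAMPLES

**The rate $1/v$ is attained.** Take $n=1$, $\sigma_1=y_1=1$ and $t=1/p$, so that $p-1\le v\le p$. The mean residual of the small model is

$$\mathbb Ee^{-\chi_p^2/p}=(1+2/p)^{-p/2}=e^{-1}\big(1+1/p+O(p^{-2})\big).$$

The clock has exactly one setback with probability $1/p+O(p^{-2})$, and more than one with probability $O(p^{-2})$. Given one setback, $1-\tau_t$ is the minimum of independent uniform and standard exponential variables, so $e^{1-\tau_t}$ has conditional mean $3/2$. Thus $\mathbb Ee^{-\tau_t}=e^{-1}(1+1/(2p)+O(p^{-2}))$. The left side of equation 5 is $1/(2ep)+O(p^{-2})$, while $\|\bar B_t\|\le1$.

**A convex loss for which random stopping fails.** Write $\beta=(b_1,b_2,b')\in\mathbb R^{2+p^2}$, and consider the convex loss

$$\tfrac12(b_1-1)^2+\tfrac12\big(\psi(b')-b_2\big)_+^2,\qquad\psi(b')=\sqrt{1+\|b'\|^2/p}-1.$$

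The large model follows $B_u=(1-e^{-u},0,0)$.

For the small model, the following holds with probability tending to one as $p\to\infty$. The first two rows of $R$ have Gram matrix $p(I+o(1))$, and $\|b'\|^2/p=(1+o(1))\,p\|\theta\|^2$ uniformly in $\theta$. The shortest $\theta$ with $b_1=b_2=1$ then has $\psi=\sqrt3-1+o(1)<1$, so zero loss is attainable.

Gradient flow on a convex function that attains its minimum converges to a minimizer. There $b_1=1$, which forces $p\|\theta\|^2\ge1-o(1)$ and hence $b_2\ge\psi\ge\sqrt2-1-o(1)$. Every average of the large model's trajectory has $b_2=0$.
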